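# A short proof of asymptotic normality for robust spline estimators in partially linear additive models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Partially linear additive models can be fitted robustly by combining $B$-splines with $MM$-regression. Boente and Martínez showed that the resulting estimator of the linear coefficients is asymptotically normal. We give a short proof of their theorem under weaker conditions. The score is expanded once, in the linear coefficients only, and a single Gaussian comparison controls the estimation of both the scale and the additive components. No entropy calculation, second-order expansion or general theorem on semiparametric estimators is used. A separate argument shows that the consistency and rate hypotheses of the theorem can be removed, and that five moments of the linear covariates suffice.

## 1 Introduction

Additive structures keep regression models flexible while avoiding multivariate smoothing. In a partially linear additive model, one observes independent copies $(Y_i,\mathbf Z_i,\mathbf X_i)$, $1\le i\le n$, of a vector in $\mathbb R\times\mathbb R^q\times[0,1]^p$ satisfying
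$$Y=\boldsymbol\beta^{\top}\mathbf Z+\eta(\mathbf X)+\sigma\varepsilon,\qquad \eta(\mathbf x)=\mu+\sum_{j=1}^p\eta_j(x_j),\tag{1}$$
where $\sigma>0$, $\int_0^1\eta_j=0$ and $\varepsilon$ is independent of $(\mathbf Z,\mathbf X)$.

Spline $M$-estimators for partially linear models were studied by He and Shi (1996) and He *et al.* (2002). For model (1), Boente and Martínez (2021) used a bounded loss and a preliminary scale, following Yohai (1987). Their Theorem 4.1 gives the limiting distribution of the estimator of $\boldsymbol\beta$. Its proof, the only one known to us, verifies the conditions of a variant of a theorem of Zhang *et al.* (2010). This takes entropy bounds for three classes of functions, a Donsker argument for the scale, and a second-order expansion whose remainder is treated in two cases. Later related work concerns other estimators, such as the penalized ones of Boente and Martínez (2024) and the sample-splitting ones of Čížek and Čížková (2026).

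Our proof rests on three observations. Let $\mathbf U=\mathbf Z-\mathbb E(\mathbf Z|\mathbf X)$ and let $\psi$ be the score function.

1. Under the assumed smoothness, splines approximate $\mathbb E(\mathbf Z|\mathbf X)$ uniformly to order $o(n^{-1/2})$. Hence $\mathbf U$ enters the estimating equation with no probabilistic argument.
2. $\mathbf U$ is orthogonal to every bounded function of $(\varepsilon,\mathbf X)$. Hence there is no need to expand in $\eta$ or in $\sigma$.
3. The map $a\mapsto\psi(ax)$ is Hölder of order $1/2$, uniformly in $x$. Hence the one remaining empirical process is dominated by a Brownian motion plus a linear process.

The general devices are not new. Centering $\mathbf Z$ on $\mathbf X$ is classical (Robinson, 1988) and is also used by Boente and Martínez. Expanding only in the finite-dimensional parameter, and treating the rest by orthogonality and equicontinuity, is the scheme of Andrews (1994). Removing a nonlinear map by Gaussian comparison is the contraction method of Ledoux and Talagrand (1991), Bartlett and Mendelson (2002, Theorem 14) and Maurer (2016). Our contribution is to show that these devices settle the present problem in a few steps.

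Section 2 recalls the estimators, Section 3 states the results and Section 4 contains some comments. The proofs are in the Appendix, where Section A.1 alone proves the theorem of Boente and Martínez.

## 2 The robust estimators

For each $j$, fix a space of splines on $[0,1]$ of order $\ell_j$ and dimension $k_j=k_{n,j}$, with non-random knots. Let $\mathcal S_n$ be the space of sums $\sum_jg_j(x_j)$ of such splines. It contains the constants. Given a loss $\rho$ and a scale estimator $\widehat\sigma$, let
$$(\widehat{\boldsymbol\beta},\widehat\eta)\in\mathop{\rm argmin}_{\mathbf b\in\mathbb R^q,\ g\in\mathcal S_n}\ \sum_{i=1}^n\rho\left(\frac{Y_i-\mathbf b^\top\mathbf Z_i-g(\mathbf X_i)}{\widehat\sigma}\right).\tag{2}$$
As in Boente and Martínez (2021), a measurable minimizer is taken as given. Writing $\widehat\eta=\widehat\mu+\sum_j\widehat\eta_j$ with $\int_0^1\widehat\eta_j=0$ recovers their parametrization. Their two measures of error are
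$$\pi=|\widehat\mu-\mu|+\|\widehat{\boldsymbol\beta}-\boldsymbol\beta\|+\sum_{j=1}^p\|\widehat\eta_j-\eta_j\|_\infty,\qquad \pi_{\mathbb P}=\big\|(\widehat{\boldsymbol\beta}-\boldsymbol\beta)^\top\mathbf Z+(\widehat\eta-\eta)(\mathbf X)\big\|_2 .$$
Here $\|\cdot\|$ is the Euclidean norm, and $\|\cdot\|_2$ is the $L_2$ norm under the law of $(\mathbf Z,\mathbf X)$, with the estimators held fixed.

## 3 Asymptotic normality of the regression estimators

Put $\mathbf h^*(\mathbf X)=\mathbb E(\mathbf Z|\mathbf X)$, $\mathbf U=\mathbf Z-\mathbf h^*(\mathbf X)$ and $\mathbf A=\mathbb E\,\mathbf U\mathbf U^\top$. Let $\mathcal H_r$ be the class of functions on $[0,1]$ with a Lipschitz $r$-th derivative. We keep the labels of Boente and Martínez (2021) for the assumptions.

**C1** The density $f_0$ of $\varepsilon$ is even and non-increasing in $|t|$, strictly so near $0$.

**C2** The loss $\rho$ is even and non-decreasing on $[0,\infty)$, with $\rho(0)=0$ and $\sup\rho=1$. If $0\le u<v$ and $\rho(v)<1$, then $\rho(u)<\rho(v)$. Both $\psi=\rho'$ and $\zeta(t)=t\psi(t)$ are continuous and bounded.

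**C3** For each $j$, $\eta_j\in\mathcal H_{r_j}$ with $r_j\ge1$, and $\ell_j\ge r_j+2$.

**C4** For each $j$, $k_j\asymp n^{\nu_j}$ with $\nu_j=1/(2r_j+1)$, and the knots have bounded mesh ratio. We write $\nu=\max_j\nu_j\le1/3$.

**C5** $\widehat\sigma\to\sigma$ in probability.

**N1** $\mathbf A$ is invertible.

**N2** $\pi=o_{\mathbb P}(1)$ and $\pi_{\mathbb P}=O_{\mathbb P}(n^{-(1-\nu)/2+\omega})$, where either

- (a) all $r_j>1$, $\mathbb E\|\mathbf Z\|^6<\infty$ and $0\le\omega<(1-3\nu)/6$, or
- (b) some $r_j=1$, $\mathbb E\|\mathbf Z\|^{10}<\infty$ and $0\le\omega<1/21$.

**N3** Each coordinate of $\mathbf h^*$ has the form $h_m^*(\mathbf x)=\phi_m+\sum_jh^*_{mj}(x_j)$ with $h_{mj}^*\in\mathcal H_{r_j}$.

**Remark 3.1.** The original statement also requires a second derivative of $\psi$, strong consistency of $\widehat\sigma$ and $\omega<(1-\nu)/8$. We need none of these. The value of $\nu_j$ has been moved from **N2** to **C4**. The original condition that $k_j$ be "of order $O(n^{\nu_j})$" is read as an exact order, which is how its proofs use it. In **C1** we have corrected the misprint "non-decreasing".

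**Theorem 3.1.** *Let $\psi$ have a bounded continuous derivative, and let **C1** to **C5** and **N1** to **N3** hold. Then*
$$\sqrt n(\widehat{\boldsymbol\beta}-\boldsymbol\beta)\xrightarrow{D}N(\mathbf 0,\boldsymbol\Sigma),\qquad\boldsymbol\Sigma=\sigma^2\,\frac{\mathbb E\psi^2(\varepsilon)}{\{\mathbb E\psi'(\varepsilon)\}^2}\,\mathbf A^{-1}.\tag{3}$$

### 3.1 Removing the assumption on the rate of convergence

Condition **N2** is an assumption on the estimator itself. Boente and Martínez (2021) obtain it from their Proposition 3.4 and Theorem 3.5. Both use their condition **C7**: for some $c<1$, $\mathbb P(\mathbf b^\top\mathbf Z+\sum_jg_j(X_j)=a)<c$ whenever $(a,\mathbf b,g_1,\dots,g_p)\ne0$ and all $\int_0^1 g_j=0$.

As printed in the arXiv version, **C7** cannot hold. Take a non-zero $g_1$ with integral zero, supported on an interval that contains $X_1$ with probability less than $1-c$, and set everything else to zero. It is therefore useful to know that **N2** can be dispensed with.

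**Theorem 3.2.** *Let $\psi$ have a bounded continuous derivative, and let **C1** to **C5** hold.*

*(a) Whatever the law of the covariates,*
$$\frac1n\sum_{i=1}^n\min\Big\{1,\big[(\widehat{\boldsymbol\beta}-\boldsymbol\beta)^\top\mathbf Z_i+(\widehat\eta-\eta)(\mathbf X_i)\big]^2\Big\}=O_{\mathbb P}(n^{\nu-1}\log n).$$

*(b) If also **N1** and **N3** hold and $\mathbb E\|\mathbf Z\|^5<\infty$, then (3) holds.*

## 4 Final comments

The proofs use only the dimension of $\mathcal S_n$ and the accuracy with which it approximates $\eta$ and $\mathbf h^*$. They need no property of the $B$-spline basis, no density for $\mathbf X$, no moment of $\varepsilon$ and no rate for $\widehat\sigma$. Theorem 3.2 makes no claim about uniform consistency of the $\widehat\eta_j$. It shows that (3) does not depend on that property.

## A Appendix

We write $P_n$ for the sample average and $C$ for constants that do not depend on $n$. All suprema are of continuous processes on subsets of finite-dimensional spaces. Three textbook results are used.

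**F1** (Jackson's bound; de Boor, 2001, Chapter XII). If $h\in\mathcal H_r$, $\ell\ge r+1$ and the largest knot spacing is $\Delta$, then some spline of order $\ell$ is uniformly within $C_{h,\ell}\,\Delta^{r+1}$ of $h$.

**F2** (Symmetrization; Ledoux and Talagrand, 1991, Lemmas 4.5 and 6.3). If $f_1,\dots,f_n$ are independent centered processes and $\gamma_1,\dots,\gamma_n$ are i.i.d. $N(0,1)$ and independent of them, then $\mathbb E\sup_t|\sum_if_i(t)|\le\sqrt{2\pi}\,\mathbb E\sup_t|\sum_i\gamma_if_i(t)|$.

**F3** (Sudakov–Fernique; Vershynin, 2018, Theorem 7.2.11). If $G$ and $H$ are centered Gaussian processes with $\mathbb E(G_t-G_{t'})^2\le\mathbb E(H_t-H_{t'})^2$ for all $t,t'$, then $\mathbb E\sup G\le\mathbb E\sup H$.

### A.1 Proof of Theorem 3.1

Throughout, **C1** and **C2** hold and $\psi'$ is bounded and continuous.

**Lemma A.1.** *(a) $\mathbb E\psi'(\varepsilon)>0$.*

*(b) There is a constant $C_0$ such that, for $a,a'\in[1/2,3/2]$ and $x,t,t'\in\mathbb R$,*
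$$|\psi(a(x-t))-\psi(a'(x-t'))|^2\le C_0^2\,(|a-a'|+|t-t'|^2).$$

*Proof.* (a) Let $\lambda$ be the measure $-df_0$ on $(0,\infty)$. By Fubini's theorem, for bounded $\varphi$,
$$\mathbb E\varphi(\varepsilon)=\int_0^\infty\!\!\int_{-w}^w\varphi(x)\,dx\,\lambda(dw).\tag{A.1}$$
Thus $\mathbb E\psi'(\varepsilon)=2\int\psi\,d\lambda$. By **C2**, $\psi\ge0$ on $(0,\infty)$, and $\psi>0$ on intervals arbitrarily close to $0$. By **C1**, such intervals have positive $\lambda$-measure.

(b) For $y\ne0$, $|\psi(ay)-\psi(a'y)|$ is at most $\|\psi'\|_\infty|a-a'||y|$ and also at most $4\|\zeta\|_\infty/|y|$. Multiply the two bounds, and use that $\psi$ is Lipschitz to change $t$ into $t'$. ∎

The only empirical process we need is
$$\mathbf R_n(a,g)=\frac1{\sqrt n}\sum_{i=1}^n\big\{\psi\big(a(\varepsilon_i-g(\mathbf X_i))\big)-\psi(\varepsilon_i)\big\}\mathbf U_i .$$

**Lemma A.2.** *Let $\mathbb E\|\mathbf U\|^s<\infty$ for some $s\ge2$, and let $\mathcal L$ be a linear space of bounded measurable functions of $\mathbf x$, of dimension at most $d$. For $0<\kappa\le1/2$ and $\delta\ge0$,*
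$$\mathbb E\sup\big\{\|\mathbf R_n(a,g)\|:\ |a-1|\le\kappa,\ g\in\mathcal L,\ \|g\|_2\le\delta\big\}\le C\big(\sqrt\kappa+\delta\sqrt d\,n^{1/s}\big),$$
*where $C$ depends only on $\psi$, $s$ and the law of $\mathbf U$.*

*Proof.* Fix a coordinate $V$ of $\mathbf U$. Since $\mathbb E(V|\varepsilon,\mathbf X)=0$, the summands are centered for every $(a,g)$. By **F2**, it suffices to bound $\mathbb E\sup|G|$, where $G$ is defined as $\mathbf R_n$ with $\gamma_iV_i$ in place of $\mathbf U_i$. Let $W$ be an independent Brownian motion and put
$$H(a,g)=(P_nV^2)^{1/2}\,W(a)+\frac1{\sqrt n}\sum_{i=1}^n\gamma_iV_i\,g(\mathbf X_i).$$
Given the sample, $G$ and $C_0H$ satisfy the hypothesis of **F3**, by Lemma A.1(b). As $G$ is symmetric and $G(1,0)=0$,
$$\mathbb E\sup|G|\le2\,\mathbb E\sup G\le2C_0\,\mathbb E\sup H.$$
By the reflection principle, the first term of $H$ contributes at most $(2\kappa\,\mathbb EV^2)^{1/2}$.

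For the second term, let $(e_k)$ be an orthonormal basis of $\mathcal L$ modulo its null functions. These form a finite-dimensional space, so almost surely they all vanish on the sample. By the Cauchy–Schwarz and Jensen inequalities, the contribution is at most
$$\delta\,\mathbb E\Big\{\sum_kP_n(V^2e_k^2)\Big\}^{1/2}\le\delta\,\mathbb E\Big[\max_i|V_i|\,\Big\{\sum_kP_ne_k^2\Big\}^{1/2}\Big]\le\delta\sqrt d\,\big(\mathbb E\max_iV_i^2\big)^{1/2}.$$
Finally, $(\mathbb E\max_iV_i^2)^{1/2}\le(n\,\mathbb E|V|^s)^{1/s}$. ∎

*Proof of Theorem 3.1.* Put
$$\widehat a=\sigma/\widehat\sigma,\qquad\widehat{\mathbf b}=(\widehat{\boldsymbol\beta}-\boldsymbol\beta)/\sigma,\qquad\widehat g=(\widehat\eta-\eta)/\sigma+\widehat{\mathbf b}^\top\mathbf h^*.$$
The standardized residuals are $\widehat\varepsilon_i=\widehat a\,(\varepsilon_i-\widehat g(\mathbf X_i)-\widehat{\mathbf b}^\top\mathbf U_i)$. The function $\widehat g$ lies in the span $\mathcal L_n$ of $\mathcal S_n,\eta,h_1^*,\dots,h_q^*$, whose dimension is at most $d=\dim\mathcal S_n+q+1=O(n^\nu)$.

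(i) *The estimating equation.* Since $(r_j+1)\nu_j>1/2$, **F1** gives $\mathbf h_n\in\mathcal S_n^q$ with $\|\mathbf h_n-\mathbf h^*\|_\infty=o(n^{-1/2})$. The first-order conditions for (2) give $P_n\psi(\widehat\varepsilon)(\mathbf Z-\mathbf h_n)=\mathbf 0$. As $\psi$ is bounded, $P_n\psi(\widehat\varepsilon)\mathbf U=o(n^{-1/2})$. Expanding in $\widehat{\mathbf b}^\top\mathbf U$ alone, we obtain
$$\widehat a\,\mathbf B_n\sqrt n\,\widehat{\mathbf b}=\frac1{\sqrt n}\sum_{i=1}^n\psi(\varepsilon_i)\mathbf U_i+\mathbf R_n(\widehat a,\widehat g)+o(1),\tag{A.2}$$
where $\mathbf B_n=\int_0^1P_n\big[\psi'\big(\widehat a(\varepsilon-\widehat g-u\,\widehat{\mathbf b}^\top\mathbf U)\big)\mathbf U\mathbf U^\top\big]\,du$.

(ii) *The matrix.* Let $\Omega_\kappa$ be the supremum of $|\psi'(a(\varepsilon-t))-\psi'(\varepsilon)|$ over $|a-1|\le\kappa$ and $|t|\le\kappa(1+\|\mathbf U\|)$. When $|\widehat a-1|\le\kappa$ and $\|\widehat{\mathbf b}\|\le\kappa$,
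$$\big\|\mathbf B_n-P_n\psi'(\varepsilon)\mathbf U\mathbf U^\top\big\|\le P_n\,\Omega_\kappa\|\mathbf U\|^2+2\|\psi'\|_\infty P_n\|\mathbf U\|^2\mathbb I_{\{|\widehat g|>\kappa\}}.\tag{A.3}$$
By **C5** and $\pi=o_{\mathbb P}(1)$, with probability tending to one this bound applies and its last term is zero. The first term converges to $\mathbb E\,\Omega_\kappa\|\mathbf U\|^2$, which tends to $0$ with $\kappa$ by dominated convergence. Hence $\widehat a\,\mathbf B_n\to\mathbb E\psi'(\varepsilon)\,\mathbf A$ in probability. The limit is invertible by **N1** and Lemma A.1(a).

(iii) *The remainder.* Take $s=6$ under **N2**(a) and $s=10$ under **N2**(b). By orthogonality, $\sigma\|\widehat g\|_2\le\pi_{\mathbb P}$. Therefore
$$\|\widehat g\|_2\sqrt d\,n^{1/s}=O_{\mathbb P}\big(n^{\nu+\omega+1/s-1/2}\big)=o_{\mathbb P}(1),$$
the exponent being less than $-(1-3\nu)/6$ in case (a) and less than $-2/105$ in case (b).

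Fix $\kappa$ and set $\delta=\kappa/(\sqrt d\,n^{1/s})$. With probability tending to one, $\|\mathbf R_n(\widehat a,\widehat g)\|$ is bounded by the supremum in Lemma A.2 for $\mathcal L=\mathcal L_n$, whose mean is at most $C(\sqrt\kappa+\kappa)$. Since $\kappa$ is arbitrary, Markov's inequality gives $\mathbf R_n(\widehat a,\widehat g)=o_{\mathbb P}(1)$.

The vectors $\psi(\varepsilon_i)\mathbf U_i$ are i.i.d. and centered, with covariance $\mathbb E\psi^2(\varepsilon)\mathbf A$. Now (3) follows from (A.2), the central limit theorem and Slutsky's lemma. ∎

### A.2 Proof of Theorem 3.2

Without **N2** the fitted values may be large, so we clip them. For $M\ge1$, write $\bar t=\max(-M,\min(t,M))$, applied coordinatewise to vectors, and put $D=d\log n$. The next lemma is a counting argument of Vapnik–Chervonenkis type (see Pollard, 1984). We combine it with the usual "basic inequality" for minimizers (see van de Geer, 2000).

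**Lemma A.3.** *Let $n\ge2$, $d\ge1$, and let $T\subset\mathbb R^n$ be a subspace of dimension at most $d$. Let $F_1,\dots,F_n$ be independent random functions on $[1/2,3/2]\times[-M,M]$ such that $F_i(a,0)=0$ and, for a constant $L$,*
$$|F_i(a,t)-F_i(a',t')|\le L\big(|a-a'|^{1/2}+|t-t'|\big).$$
*With probability at least $1-2/n$, for all $a$ and all $\mathbf t\in T$,*
$$\Big|\sum_{i=1}^n(F_i-\mathbb EF_i)(a,\bar t_i)\Big|\le L\big\{\sqrt{18D}\,\|\bar{\mathbf t}\|+2(M+1)\big\}.$$

*Proof.* Round $a$ to the grid $1/2+k/n^2$, and round each $\bar t_i$ towards zero to a multiple $t_i^\circ$ of $M/n$. This changes the sum by at most $2L(M+1)$.

The vector $\mathbf t^\circ$ is determined by the signs, in $\{-,0,+\}$, of the $N=n(2n+1)$ affine functions $t_i-kM/n$, $|k|\le n$, on $T$. Let $f(N,d)$ be the largest possible number of sign patterns of $N$ affine functions on $\mathbb R^d$. A new hyperplane splits only the cells it meets, each into at most three. So $f(N,d)\le f(N-1,d)+2f(N-1,d-1)$, and $f(N,d)\le(2N+1)^d$ by induction. Hence there are at most $n^{8d}$ rounded pairs $(a,\mathbf t^\circ)$.

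For each pair, $|F_i(a,t_i^\circ)|\le L|t_i^\circ|$. By Hoeffding's inequality, the centered sum exceeds $L\sqrt{18D}\,\|\mathbf t^\circ\|$ in absolute value with probability at most $2n^{-9d}$. Take a union bound and use $\|\mathbf t^\circ\|\le\|\bar{\mathbf t}\|$. ∎

*Proof of Theorem 3.2(a).* Let $\widehat a$, $\widehat{\mathbf b}$ and $d$ be as above. The function $\Lambda_a(t)=\mathbb E\rho(a(\varepsilon-t))-\mathbb E\rho(a\varepsilon)$ is even. By (A.1),
$$\Lambda_a'(t)=\int\{\rho(a(w+t))-\rho(a(w-t))\}\,\lambda(dw)\ge0\qquad(t\ge0).$$
Moreover, $\Lambda_a''(t)=a^2\,\mathbb E\psi'(a(\varepsilon-t))$ is continuous in $(a,t)$ and positive at $(1,0)$. So there is $c>0$ such that $c\min(1,t^2)\le\Lambda_a(t)\le Ct^2$ for all $t$ and all $a$ near $1$.

Fix $M\ge1$ with $\mathbb P(|\varepsilon|>M)\le c/2$, and define
$$F_i(a,t)=\rho(a(\varepsilon_i-t))-\rho(a\varepsilon_i)-(t/M)^2\,\mathbb I_{\{|\varepsilon_i|>M\}},\qquad|t|\le M.$$
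These functions satisfy the conditions of Lemma A.3, because $\psi$ and $\zeta$ are bounded. For $a$ near $1$, $ct^2/(2M^2)\le\mathbb EF_i(a,t)\le Ct^2$. Also, for every real $t$,
$$F_i(a,\bar t)\le\rho(a(\varepsilon_i-t))-\rho(a\varepsilon_i).$$
This is clear if $|t|\le M$. If $|t|>M\ge|\varepsilon_i|$, it follows from $|\varepsilon_i-\bar t|\le|\varepsilon_i-t|$. In the remaining case it follows from $0\le\rho\le1$.

Let $t_i=\widehat{\mathbf b}^\top\mathbf Z_i+(\widehat\eta-\eta)(\mathbf X_i)/\sigma$. By **F1**, choose $\widetilde\eta\in\mathcal S_n$ with $\|\widetilde\eta-\eta\|_\infty=o(n^{-1/2})$, and let $t_i^*=(\widetilde\eta-\eta)(\mathbf X_i)/\sigma$. Then $\|\mathbf t^*\|\le1$ for large $n$. Both $\mathbf t$ and $\mathbf t^*$ lie in a subspace of dimension at most $d$ determined by the covariates.

Compare the minimizer in (2) with $(\boldsymbol\beta,\widetilde\eta)$, and apply Lemma A.3 conditionally on the covariates. With probability tending to one,
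$$\frac{c\,\|\bar{\mathbf t}\|^2}{2M^2}-C\big(\sqrt D\,\|\bar{\mathbf t}\|+1\big)\le\sum_iF_i(\widehat a,\bar t_i)\le\sum_iF_i(\widehat a,t_i^*)+1\le C\sqrt D .$$
Thus $\|\bar{\mathbf t}\|^2=O_{\mathbb P}(D)$, which proves (a). ∎

*Proof of Theorem 3.2(b).* Equation (A.2) did not use **N2**, so only its matrix and its remainder need attention. Write $g_i=\widehat g(\mathbf X_i)$ and $v_i=\widehat{\mathbf b}^\top\mathbf U_i$, so that $t_i=g_i+v_i$. Clipping is odd and $1$-Lipschitz, whence
$$|\bar g_i+\bar v_i|\le\min(|t_i|,2M)\le2|\bar t_i|,\qquad\|\bar{\mathbf g}\|=O_{\mathbb P}(1)\big(\sqrt D+\sqrt n\,\|\widehat{\mathbf b}\|\big).\tag{A.4}$$

(i) *A uniform bound.* Let $\tau=n^{1/8}$, so that $\tau D=o(\sqrt n)$, and put
$$\mathbf U'=\mathbf U\,\mathbb I_{\{\|\mathbf U\|\le\tau\}}-\mathbb E\big(\mathbf U\,\mathbb I_{\{\|\mathbf U\|\le\tau\}}\,\big|\,\mathbf X\big).$$
Then $\|\mathbf U'\|\le2\tau$, and the fifth moment gives $\mathbb E\|\mathbf U-\mathbf U'\|\le2\,\mathbb E\|\mathbf U\|\mathbb I_{\{\|\mathbf U\|>\tau\}}=o(n^{-1/2})$.

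Let $\varphi_i(a,t)$ be either $t$ or $\psi(a(\varepsilon_i-t))-\psi(a\varepsilon_i)$. Given all the $(\varepsilon_i,\mathbf X_i)$, each coordinate of $\varphi_i(a,t)\mathbf U_i'$ is centered and satisfies the conditions of Lemma A.3 with $L=C\tau$. Taking for $T$ the evaluations of $\mathcal L_n$ at the sample, we get
$$\frac1n\sum_i\varphi_i(\widehat a,\bar g_i)\,\mathbf U_i=o_{\mathbb P}(n^{-1/2})\big(1+\|\bar{\mathbf g}\|/\sqrt D\big).\tag{A.5}$$

(ii) *Consistency.* Take $\varphi_i=t$ in (A.5) and use $\|\bar{\mathbf g}\|\le M\sqrt n$. Together with (A.4) and part (a), this gives $n^{-1}\sum_i\bar v_i\mathbf U_i=o_{\mathbb P}(1)$. When $\widehat{\mathbf b}\neq\mathbf 0$, the inner product of this vector with $\widehat{\mathbf b}/\|\widehat{\mathbf b}\|$ is at least
$$\min(1,\|\widehat{\mathbf b}\|)\,\inf_{\|\mathbf e\|=1}P_n\min\{1,(\mathbf e^\top\mathbf U)^2\}.$$
By **N1** and the uniform law of large numbers on the unit sphere, the infimum has a positive limit. Hence $\widehat{\mathbf b}=o_{\mathbb P}(1)$.

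For $\kappa\le1$, the last term in (A.3) is at most $C(P_n\|\mathbf U\|^4)^{1/2}\|\bar{\mathbf g}\|/(\kappa\sqrt n)$, which is $o_{\mathbb P}(1)$ by (A.4). As before, $\widehat a\,\mathbf B_n\to\mathbb E\psi'(\varepsilon)\,\mathbf A$ in probability.

(iii) *The remainder.* For the second choice of $\varphi_i$, (A.4) shows that (A.5) is $o_{\mathbb P}(1)(n^{-1/2}+\|\widehat{\mathbf b}\|)$. Replacing $\bar g_i$ by $g_i$ affects only the terms with $|\bar g_i|=M$. Since $|\bar g_i|\le2|\bar t_i|+|v_i|$, the change is at most
$$\frac Cn\sum_i\bar g_i^{\,2}\|\mathbf U_i\|\le C\Big\{\frac{\tau\|\bar{\mathbf t}\|^2}n+P_n\|\mathbf U-\mathbf U'\|+\|\widehat{\mathbf b}\|^2P_n\|\mathbf U\|^3\Big\}=o_{\mathbb P}(1)\big(n^{-1/2}+\|\widehat{\mathbf b}\|\big).$$
Thus $\mathbf R_n(\widehat a,\widehat g)-\mathbf R_n(\widehat a,0)=o_{\mathbb P}(1)(1+\sqrt n\|\widehat{\mathbf b}\|)$. Lemma A.2 with $\delta=0$ gives $\mathbf R_n(\widehat a,0)=o_{\mathbb P}(1)$. Equation (A.2) now yields first $\sqrt n\,\widehat{\mathbf b}=O_{\mathbb P}(1)$ and then (3). ∎
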